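\documentclass{article}
\usepackage[algoruled]{algorithm2e}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Faster Additive Diameter Approximation and Distance Oracles\\ for Sparse Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop a decomposition strategy for undirected graphs in which the
quotient graph retains the boundary nodes of the clusters, and
clusters with a large boundary are decomposed again. For a connected
graph with $m$ edges of positive weights summing to $\Lambda$, and any
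$1\le k\le m$, it yields a randomized distance oracle with constant
query time and purely additive error $O((\Lambda/k)\log^5 m)$. The
oracle is built in $\tO(k^2+m^{7/8}k^{1/2}+mk^{1/4})$ expected time,
whereas the standard method takes $\tO(mk)$ time.

As a consequence, the diameter and all eccentricities of an unweighted
undirected graph can be approximated within additive error $m^{\delta}$
in $\tO(m^{2-2\delta})$ time, for every $0<\delta\le 5/12$. In this
range the exponent matches the lower bound that Chechik et al.\ (SODA
2014) proved under the Strong Exponential Time Hypothesis. Error
$\sqrt m$ takes $\tO(m^{9/8})$ time. To the best of our knowledge, the
previous bound for sparse graphs was $\tO(m^{2-\delta})$, and we improve
it polynomially for every $\delta\in(0,1)$. We also show that, for
constants $\epsilon,\rho>0$, the diameter of an $n$-node unweighted
undirected graph can be $(1+\epsilon)$-approximated in $O(mn^{\rho})$
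time whenever it is at least $\sqrt n$.
\end{abstract}

\section{Introduction}

Distance statistics, and the diameter above all, are among the first
quantities computed in the analysis of a large network. Their exact
values appear to require quadratic time even on sparse graphs
\cite{RV13}. On massive instances one therefore works with a much
smaller summary of the network, and the challenge is to build an
accurate summary cheaply.

In this work we study summaries obtained by \emph{graph
decomposition}. Ceccarello, Pietracaprina, Pucci and Upfal
\cite{CPPU15} partition an $n$-node graph into clusters of small radius
and contract each cluster. From the resulting quotient graph they get
an $O(\log^3 n)$-approximation of the diameter. They also get a distance
oracle, which has the same stretch plus an additive term proportional
to the cluster radius. Their experiments are far more accurate than
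this guarantee: on a mesh of diameter $1998$, for example, they report
the estimate $2014$. This raises the question of how accurate a
decomposition can provably be made on an arbitrary graph, and at what
cost.

The natural goal is to remove the stretch and keep only the additive
term. A connected unweighted graph has $k$ centers that cover it within
radius $O(n/k)$, so the table of their pairwise distances determines
all distances up to an additive $O(n/k)$. The table has only $k^2$
entries, but filling it in the obvious way takes $k$ breadth-first
searches. For additive error $n^\delta$ on a sparse graph, these two
quantities are $n^{2-2\delta}$ and $n^{2-\delta}$. Chechik et
al.~\cite{CLRSTW14} recorded the second as the best known running time
for the diameter, and proved that the first is a lower bound under the
Strong Exponential Time Hypothesis (SETH). We know of no later
improvement to either bound.

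We show that the lower bound is the truth for all $0<\delta\le5/12$: the
table can be approximated in time nearly proportional to its size. More
generally, on a connected unweighted undirected graph with $m$ edges,
we build an oracle for all distances with additive error $m^{\delta}$,
with high probability, in expected time
\begin{equation}\label{eq:curve}
T(m,\delta)=
\begin{cases}
\tO(m^{2-2\delta}) & \text{if } 0<\delta\le 5/12,\\
\tO(m^{11/8-\delta/2}) & \text{if } 5/12\le\delta\le 1/2,\\
\tO(m^{5/4-\delta/4}) & \text{if } 1/2\le\delta<1.
\end{cases}
\end{equation}
The diameter, the radius and all eccentricities follow within the same
bounds. No assumption is made on doubling dimension, separators or
degrees. The oracle extends to weighted graphs, where the error is
measured against the total edge weight.

Our quotient graph keeps the boundary nodes of every cluster, together
with estimates of the distances between them. If a cluster has few
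boundary nodes, these distances are computed exactly. Otherwise they
are approximated, with an error proportional to the size of the
cluster. Such errors accumulate along a path, but they become large
only when the path has passed near a large part of the graph. By then
it has also passed near one of a few random \emph{hubs}, whose
distances are known exactly. Hence $h$ hubs let us solve the problem
inside the clusters at a resolution $h$ times lower. We apply this
reduction three times.

For long-diameter graphs, which are the target of \cite{CPPU15}, a
small additive error is also a small relative error. We complement
(\ref{eq:curve}) with a $(1+\epsilon)$-approximation for unweighted
graphs of diameter $\Delta\ge\log^2n$, which runs in
$O(mn^\rho)+\tO((n/\Delta)^2)$ time for any constants
$\epsilon,\rho>0$. For $\epsilon<1/4$ the second term is necessary under
SETH, up to subpolynomial factors.

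Our results have two limits. First, the lower bound exceeds the input
size for all $\delta<1/2$, and we do not match it in the last part of
that interval. Second, we bound the total work, and make no claim about
rounds or space in the MapReduce model used in \cite{CPPU15}.

Section~\ref{sec:prev} reviews related work and the techniques that we
borrow. Section~\ref{sec:dec} presents the decomposition, and
Section~\ref{sec:oracle} turns it into a distance oracle.
Section~\ref{sec:diam} derives the results on the diameter and
discusses their optimality. Section~\ref{sec:concl} lists some open
problems.

\section{Previous work}\label{sec:prev}

Diameter estimation through a quotient graph was studied by Meyer
\cite{Meyer08} in external memory, and in \cite{CPPU15,CPPU16} for
unweighted and weighted graphs in MapReduce. These algorithms contract
each cluster to a point. A path may then be charged a cluster radius
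for every cluster that it meets, so the guarantees are multiplicative.
Keeping the distances between boundary nodes instead is standard for
graphs with small separators, such as planar graphs \cite{FR06}. In a
general graph a single cluster may have so many boundary nodes that
computing these distances is as costly as the original problem.

Most work on the diameter of general graphs concerns multiplicative
error. A $3/2$-approximation takes $\tO(m^{3/2})$ time
\cite{RV13,CLRSTW14}, and there are faster algorithms whose ratios
approach $2$ \cite{CGR16,KRQV26}. Under SETH, no constant ratio below
$3/2$ is achievable in truly subquadratic time \cite{RV13}, and none
below $2$ in near-linear time \cite{DLV21}. These algorithms may err by
a constant fraction of the diameter. For additive error, the two
reference points are the $\tO(mn^{1-\delta})$-time algorithm with error
$n^\delta$ in \cite{CLRSTW14}, and the $\tO(n^2)$-time all-pairs
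algorithm with error $O(\log n)$ of Dor, Halperin and Zwick
\cite{DHZ00}. Our Lemma~\ref{lem:complete} adapts the latter, whose
weighted version appears in \cite{CZ01}, to a graph supplemented by
hubs.

The closest techniques come from sparse additive spanners and
emulators, where the objective is size rather than time. Bodwin and
Vassilevska Williams \cite{BV21} preserve distances exactly across small
clusters, and exploit the large neighborhood of a path that meets many
large ones. Tan and Zhang \cite{TZ23} and Hoppenworth \cite{Hop24}
recurse inside the large clusters. Section~\ref{sec:sketch} follows this
scheme, and its size recurrence is the one of \cite{Hop24} in different
variables. The construction in \cite{Hop24} greedily repairs the pairs
whose error is too large, so it needs the distances that we want to
compute. Our contribution is a version of the scheme that uses very few
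searches, and its combination with \cite{DHZ00} in a way that keeps the
total cost at the size of the output table.

We use two further results as black boxes: the exponential-shift
clustering of \cite{MPX13,MPVX15} and, in Section~\ref{sec:long} only,
the hopsets of \cite{Cohen00,EN19}.

\section{Decomposition algorithm}\label{sec:dec}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, $m$
edges and positive edge weights $w$ of total value $\Lambda$. In the
unweighted case $\Lambda=m$. Arithmetic on weights has unit cost. We
write $\dist$ for distances in $G$ and $\dist_H$ for distances in
another graph $H$. A cluster $C$ is identified with the subgraph that
it induces, which has $m_C$ edges of total weight $\Lambda_C$.

Our procedures will be invoked on subgraphs of the input. In all
invocations, $L=\lceil\log_2(m+1)\rceil$ refers to the original input,
and $\tO(\cdot)$ hides factors polynomial in $L$. ``With high
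probability'' means with failure probability at most $2^{-c'L}$, where
$c'$ can be made any constant by choosing the constant $c$ of
Algorithm~\ref{alg:quot} large enough. There are polynomially many
invocations, so we may take a union bound over all of them.

\begin{fact}[\cite{MPX13,MPVX15}]\label{fact:mpx}
There is a constant $c_0\ge1$ such that, for every $r>0$, one can
compute in $\tO(m)$ expected time a random partition of $V$ with the
following properties. Every cluster induces a connected subgraph of
diameter at most $c_0rL$. Every edge $e$ is \emph{cut}, that is, joins
two different clusters, with probability at most $w(e)/r$.
\end{fact}
\noindent
In the cited papers the diameter bound holds with probability at least
$1/2$. Repeating until it holds at most doubles the cut probabilities,
which is absorbed by rescaling $r$.

An \emph{$r$-net} is a set $S\subseteq V$ such that every node is within
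distance $r$ of $S$. To obtain one, follow an Euler tour of a spanning
tree. Select its first node, and then select the current node whenever
the length traversed since the last selection exceeds $r$. If the tree
has weight $\Lambda'\le\Lambda$, then
\begin{equation}\label{eq:net}
|S|\le 2\Lambda'/r+1 .
\end{equation}
One run of Dijkstra's algorithm finds, for every $v$, a nearest node
$\rep(v)\in S$ and the distance to it.

Call a weighted graph on a subset of $V$ \emph{safe} if each of its
edges $xy$ has weight at least $\dist(x,y)$. A union of safe graphs is
safe, and a safe graph never underestimates a distance of $G$.

Algorithm {\tt QUOTIENT} takes a \emph{resolution} $k$ and a parameter
$h$, with $1\le h\le k$. It samples a set $Z$ of hubs and superimposes
$O(L)$ independent partitions into one graph $H$. The \emph{ports} of a
partition are the nodes of the net and the endpoints of the cut edges.
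Each cluster $C$ is represented by a \emph{replacement} $H_C$, which is
a safe graph on a subset of $C$ that includes the ports of $C$. We will
construct replacements in several ways, and for now we only specify
their quality.

\begin{algorithm}[h]
\caption{{\tt QUOTIENT}$(G,k,h)$}\label{alg:quot}
\small
\DontPrintSemicolon
$r\gets\Lambda/k$; \ $R\gets c_0rL$; \ $S\gets$ an $r$-net satisfying (\ref{eq:net}); \ $H\gets(S,\emptyset)$\;
Draw $\lceil chL\rceil$ edges independently, with probabilities proportional to their weights\;
$Z\gets\{\rep(x): x \text{ is the first endpoint of a drawn edge}\}$\;
Run Dijkstra's algorithm in $G$ from every node of $Z$\;
\For{$i\gets1$ \KwTo $\lceil cL\rceil$}{
  Draw a new partition using Fact~\ref{fact:mpx} with parameter $r$\;
  \If{at most $4k$ edges are cut}{
    Add to $H$ the ports and the cut edges\;
    Join every port $x\notin S$ to $\rep(x)$, with weight $\dist(x,\rep(x))$\;
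    \ForEach{cluster $C$ with at least two ports}{
      Join one port of $C$ to every other port of $C$, with weight $R$\;
      Add to $H$ a replacement $H_C$\;
    }
  }
}
\Return $(H,Z)$\;
\end{algorithm}

\begin{definition}
A replacement $H_C$ is \emph{$A$-accurate} if, for all ports $x,y$ of $C$,
\[
\dist_{H_C}(x,y)\le\dist_C(x,y)+A\,\frac{\Lambda_C}{k/h}.
\]
\end{definition}

The graph $H$ is safe. Since $|S|\le3k$, each retained partition has at
most $11k$ ports. Let $X$ consist of $S$ and the ports of all retained
partitions, so that $|X|=O(kL)$. Apart from the construction of the
replacements, the algorithm takes $\tO(mh)$ expected time.

The next theorem says that resolution $k/h$ inside the clusters suffices
for resolution $k$ in the whole graph, provided that a route may begin
with one exact jump to a hub. We have:

\begin{theorem}\label{thm:route}
Let $A\ge1$. With high probability over the hubs and the partitions, the
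following holds. If all replacements are $A$-accurate, then for all
$u,v\in X$ there is a node $z\in Z\cup\{u\}$ such that
\[
\dist(u,z)+\dist_H(z,v)\le\dist(u,v)+\eta,
\qquad\text{where }\ \eta=O\big((A+L)L\,\Lambda/k\big).
\]
\end{theorem}

\begin{proof}
For a node $x$, let $\vol(x)$ be the total weight of the edges whose
endpoints are both within distance $R$ of $x$. This quantity is not
random, and $\Lambda_C\le\vol(x)$ for every cluster $C$ containing $x$.

We first consider $u,v\in S$. Fix a shortest path
$v=x_0,x_1,\ldots,x_t=u$. Let $p_0=1$, let
$p_i=\min\{1,w(x_{i-1}x_i)/r\}$ for $i\ge1$, and define
\[
M_j=\sum_{i=0}^{j}p_i\vol(x_i),\qquad M_{-1}=0,\qquad
\theta=\frac{3R}{r}\cdot\frac{\Lambda}{h}=\frac{3Rk}{h}.
\]
We claim that, with high probability over $Z$, there are an index $j$ and a
node $z\in Z\cup\{u\}$ such that
\begin{equation}\label{eq:stop}
M_{j-1}<\theta\qquad\text{and}\qquad\dist(x_j,z)\le2R .
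\end{equation}
If $M_t<\theta$, take $j=t$ and $z=u$. Otherwise, let $j^*$ be the first
index with $M_{j^*}\ge\theta$. Consider any edge $e$ and the nodes $x_i$
for which $e$ is counted in $\vol(x_i)$. They are all within distance $R$
of the same endpoint of $e$, so they lie on a subpath of length at most
$2R$. The first of them has $p_i\le1$, and the values $p_i$ of the others
add up to at most $2R/r$. Thus $e$ contributes at most $(3R/r)w(e)$ to
$M_{j^*}$. It follows that the edges contributing to $M_{j^*}$ have total
weight at least $\Lambda/h$, and one of them is drawn with probability at
least $1-e^{-cL}$. The corresponding hub $z$ is within distance
$R+r\le2R$ of some $x_j$ with $j\le j^*$. This proves the claim.

Condition on $Z$ and fix $j$ and $z$ satisfying (\ref{eq:stop}). Let $\pi$
be the walk that follows $x_0,\ldots,x_j$ and then a shortest path from
$x_j$ to $z$. Its weight satisfies
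\begin{equation}\label{eq:walk}
\dist(u,z)+w(\pi)\le\dist(u,v)+4R .
\end{equation}

Now consider one of the partitions, which is independent of $\pi$. Its
cut edges split $\pi$ into subwalks, called \emph{visits}, each contained
in one cluster. Since $v,z\in S$, every visit begins and ends at a port.
Charge $A\vol(x_i)h/k$ to a visit that begins at a position $i<j$ of
$\pi$, and charge $2R$ to any other visit. Suppose that the partition is
retained and its replacements are $A$-accurate. Then the ends of each
visit are at distance in $H$ at most the weight of the visit plus its
charge: use $H_C$ in the first case, and at most two edges of weight $R$
in the second. As the cut edges belong to $H$, we get that $\dist_H(z,v)$
is at most $w(\pi)$ plus the total charge.

A visit begins at position $i<j$ with probability at most $p_i$. The
expected number of the other visits is at most $1+2R/r\le3R/r$. Hence the
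expected total charge is at most
\[
\frac{Ah}{k}\,M_{j-1}+\frac{6R^2}{r}\;\le\;3AR+\frac{6R^2}{r}.
\]
The expected number of cut edges is at most $\Lambda/r=k$. By two
applications of Markov's inequality, with probability at least $1/2$ the
partition is retained and the total charge is at most $12AR+24R^2/r$. This
happens for at least one partition with probability at least $1-2^{-cL}$.
By (\ref{eq:walk}) and a union bound, the statement holds for all pairs in
$S$ with error
\[
\eta_0=4R+12AR+24R^2/r=O\big((A+L)Lr\big).
\]

Finally, for $u,v\in X$, take the node $z$ given for the pair
$\rep(u),\rep(v)$, and replace it by $u$ if it equals $\rep(u)$. In $H$,
every node of $X$ is within distance $r$ of its representative. Therefore
the statement holds with $\eta=\eta_0+4r$.
\end{proof}

\subsection{Application to sparse sketches}\label{sec:sketch}

We first use Theorem~\ref{thm:route} to compress a graph, without yet
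computing any table of distances.

\begin{definition}
A \emph{sketch} of $G$ is a safe graph $Q$ together with a node $\rep(v)$
of $Q$ and the value $\dist(v,\rep(v))$, for every $v\in V$. Its
\emph{estimate} for a pair $u,v$ is
\[
\dist(u,\rep(u))+\dist_Q(\rep(u),\rep(v))+\dist(\rep(v),v).
\]
Its \emph{error} is the largest excess of an estimate over the true
distance. Its \emph{size} is the number of nodes and edges of $Q$.
\end{definition}

For $k\ge1$, the \emph{basic sketch} of resolution $k$ is the complete
graph on a $(\Lambda/k)$-net satisfying (\ref{eq:net}), weighted by the
true distances. It has error at most $4\Lambda/k$ and size $O(k^2)$, and
it is built in $\tO(mk)$ time.

Let $\mathcal A$ be a procedure that builds sketches, and let $q\ge1$.
Algorithm {\tt SKETCH}$(G,k,h,q,\mathcal A)$ runs {\tt QUOTIENT}$(G,k,h)$
with the following replacements.
\begin{itemize}
\item If $C$ has at most $q$ ports, run Dijkstra's algorithm in $C$ from
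each of them. Let $H_C$ be the complete graph on the ports, weighted by
$\dist_C$.
\item If $C$ has more than $q$ ports, compute a sketch of $C$ using
$\mathcal A$. Let $H_C$ be the graph of this sketch, with each port
joined to its representative in the sketch by an edge whose weight is
their distance in $C$.
\end{itemize}
It then adds to $H$ the complete graph on $Z$, weighted by $\dist$, and
returns the resulting graph $Q$ with the map $\rep$ into $S$. We have:

\begin{lemma}\label{lem:sketch}
Suppose that, on every connected subgraph $C$, procedure $\mathcal A$
takes $\tO(m_C\sigma+F)$ expected time and returns a sketch of size at
most $F$, whose error is at most $A\Lambda_C/(k/h)$ with high probability.
Then {\tt SKETCH} returns a sketch of size
\[
F'=\tO\big(h^2+kq+kF/q\big)
\]
in $\tO(m(h+q+\sigma)+F')$ expected time. With high probability, its error
is $O((A+L)L\,\Lambda/k)$.
\end{lemma}

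\begin{proof}
Consider a retained partition. The clusters with at most $q$ ports take
$\tO(mq)$ time and contribute $O(kq)$ nodes and edges. There are at most
$11k/q$ other clusters. Being disjoint, they take $\tO(m\sigma+kF/q)$
expected time, and they contribute $O(k+kF/q)$ nodes and edges. The
partition adds $O(k)$ further nodes and edges. Summing over the $O(L)$
partitions, and adding $\tO(mh)$ time and $\tO(h^2)$ edges for the hubs,
gives the bounds on size and time.

With high probability all replacements are $A$-accurate, and the
conclusion of Theorem~\ref{thm:route} holds. Take $u,v\in S$ and the node
$z$ given by the theorem. If $z=u$, then $\dist_Q(u,v)\le\dist(u,v)+\eta$.
Otherwise $z\in Z$, and the theorem applied to the pair $z,u$ gives
$z'\in Z$ with $\dist(z,z')+\dist_H(z',u)\le\dist(z,u)+\eta$. Hence
\[
\dist_Q(u,v)\le\dist_H(u,z')+\dist(z',z)+\dist_H(z,v)\le\dist(u,v)+2\eta .
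\]
The error of the sketch is therefore at most $2\eta+4r$.
\end{proof}

\begin{corollary}\label{cor:sketch}
Let $1\le p\le s$ and $F=ps^3+p^3s^2$. In $\tO(ms+F)$ expected time one
can build a sketch of size $\tO(F)$ whose error is
$O(L^3\Lambda/(ps^2))$ with high probability.
\end{corollary}

\begin{proof}
Let $\mathcal A_0$ build the basic sketch of resolution $p$. For $i=1,2$,
let $\mathcal A_i$ be {\tt SKETCH} with procedure $\mathcal A_{i-1}$ and
the parameters below.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & resolution & $h$ & $q$ & size & error\\
\midrule
$\mathcal A_0$ & $p$ & & & $O(p^2)$ & $4\Lambda/p$\\
$\mathcal A_1$ & $ps$ & $s$ & $p$ & $\tO(s^2+p^2s)$ & $O(L^2\Lambda/(ps))$\\
$\mathcal A_2$ & $ps^2$ & $s$ & $s$ & $\tO(ps^3+p^3s^2)$ & $O(L^3\Lambda/(ps^2))$\\
\bottomrule
\end{tabular}
\end{center}
Each of the last two rows follows from the preceding one by
Lemma~\ref{lem:sketch}, with $\sigma=s$.
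\end{proof}

\section{Distance oracle}\label{sec:oracle}

To get an oracle we must fill a table on the net. The graph returned by
{\tt QUOTIENT} may have about $k^2$ edges, so we cannot afford to search
it from every net node. We cannot even afford to try every hub for every
pair. The following variant of the algorithm in \cite{DHZ00} avoids both
costs.

\begin{lemma}\label{lem:complete}
Let $d$ be a metric on a set $X$ of at most $K$ points, where $K\ge2$. Let
$H$ be a simple weighted graph on $X$ in which every edge $xy$ has weight
at least $d(x,y)$, and at most $K$ edges have weight larger than $R$. Let
$Z\subseteq X$, and let $d$ be given on $Z\times X$. Suppose that for all
$u,v\in X$ there is $z\in Z\cup\{u\}$ with
\[
d(u,z)+\dist_H(z,v)\le d(u,v)+\eta .
\]
Then, in $K^2\log^{O(1)}K$ time, one can compute a table $D$ such that
$d\le D\le d+O((\eta+R)\log K)$ on $X\times X$.
\end{lemma}

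\begin{proof}
Call an edge \emph{light} if its weight is at most $R$, and let the degree
of a node count only its light edges. Let $t=\lceil\log_2K\rceil$,
$X_0=X$ and $X_t=\emptyset$. For $0<i<t$, use the greedy hitting set
algorithm to find a set $X_i$ of $O(K\log K/2^i)$ nodes such that every
node of degree at least $2^i$ has a light edge to $X_i$. This property
also holds for $i=t$, as no node has degree $2^t$ or more. For $0\le i<t$,
let $H_i$ consist of the edges that are not light, the edges incident on
nodes of degree less than $2^{i+1}$, and one light edge to $X_{i+1}$ from
each remaining node. Then $H_i$ has $O(2^iK)$ edges.

We keep $D$ symmetric. Initially it equals $d$ on the diagonal and on the
pairs containing a node of $Z$, and it is infinite elsewhere. We execute
stages $i=t-1,\ldots,0$. In Stage $i$, for every $u\in X_i$, we run
Dijkstra's algorithm on $H_i$ with initial labels $D(u,\cdot)$ and store
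the final labels in $D$. Each stage takes $K^2\log^{O(1)}K$ time. Entries
never increase, and $D\ge d$ is preserved by the triangle inequality.

We show by downward induction that, after Stage $i$,
\[
D(u,v)\le d(u,v)+(t-i)(\eta+2R)\qquad\text{for all }u\in X_i,\ v\in X .
\]
This is vacuous for $i=t$. Let $i<t$, $u\in X_i$ and $v\in X$. Take $z$
from the hypothesis, and let $P$ be a shortest path from $z$ to $v$ in
$H$. If all nodes of $P$ have degree less than $2^{i+1}$, then $P$ lies in
$H_i$. Since $D(u,z)=d(u,z)$, the search from $u$ achieves error at most
$\eta$.

Otherwise, let $y$ be the last node of $P$ with degree at least $2^{i+1}$.
It splits $P$ into a prefix $P_1$ and a suffix $P_2$. The graph $H_i$
contains $P_2$ and a light edge $yy'$ with $y'\in X_{i+1}$. By induction
and symmetry, at the start of Stage $i$,
\[
D(u,y')\le d(u,y')+(t-i-1)(\eta+2R)\le d(u,z)+w(P_1)+R+(t-i-1)(\eta+2R).
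\]
The search from $u$ gives $D(u,v)\le D(u,y')+R+w(P_2)$. Since
$d(u,z)+w(P)\le d(u,v)+\eta$, the inductive step follows. The case $i=0$
proves the lemma.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a connected undirected graph with $n$ nodes and $m\ge2$ edges of
positive weights summing to $\Lambda$, and let $1\le k\le m$. In expected
time
\[
\tO\big(k^2+m^{7/8}k^{1/2}+mk^{1/4}\big)
\]
one can build an oracle of size $O(n+k^2)$ that returns an estimate
$\hat d(u,v)$ for any two nodes in constant time. With high probability,
for all $u,v\in V$,
\[
\dist(u,v)\le\hat d(u,v)\le\dist(u,v)+O\big((\Lambda/k)\log^5m\big).
\]
For $k\ge m^{7/12}$ the time bound is $\tO(k^2)$.
\end{theorem}

\begin{proof}
Let $s$ be a parameter with $k^{1/4}\le s\le k^{2/7}$, and let $p=k/s^3$, so
that $1\le p\le s$. Run {\tt QUOTIENT}$(G,k,s)$ with the following
replacements. For a cluster $C$, build the sketch of
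Corollary~\ref{cor:sketch} and run Dijkstra's algorithm in it from the
representative of every port of $C$. Let $H_C$ be the complete graph on the
ports, where the weight of an edge is the minimum of $R$ and the estimate of
the sketch. This graph is safe because $C$ has diameter at most $R$. Since
$ps^2=k/s$, it is $O(L^3)$-accurate with high probability.

The sketches have size $\tO(F)$, where $F=ps^3+p^3s^2=k+k^3/s^7$. A cluster
with $g\ge2$ ports takes $\tO(m_Cs+gF+g^2)$ expected time. A retained
partition has at most $11k$ ports, so $H$ is built in expected time
\begin{equation}\label{eq:time}
\tO\big(ms+k^2+k^4/s^7\big).
\end{equation}

The node set of $H$ is $X$. Among parallel edges, we keep only the lightest.
The only edges of weight larger than $R$ are edges of $G$, and there are at
most $\Lambda/R\le k$ of them. By Theorem~\ref{thm:route}, with high
probability Lemma~\ref{lem:complete} applies with $d=\dist$, $K=O(kL)$ and
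$\eta=O(L^4\Lambda/k)$. In $\tO(k^2)$ time it gives a table $D$ with error
$O(L^5\Lambda/k)$. We store $D$ on $S\times S$, together with $\rep(v)$ and
$\dist(v,\rep(v))$ for every $v$, and answer a query by
\[
\hat d(u,v)=\dist(u,\rep(u))+D(\rep(u),\rep(v))+\dist(\rep(v),v).
\]
This never underestimates the distance, and it adds at most $4\Lambda/k$ to
the error.

It remains to choose $s$.
\begin{itemize}
\item If $k\ge m^{7/12}$, let $s=k^{2/7}$. Then $k^4/s^7=k^2$ and
$ms\le k^2$, so (\ref{eq:time}) is $\tO(k^2)$.
\item If $m^{1/2}\le k\le m^{7/12}$, let $s=k^{1/2}/m^{1/8}$, which lies in
the allowed interval. Then $ms=k^4/s^7=m^{7/8}k^{1/2}\ge k^2$.
\item If $k\le m^{1/2}$, let $s=k^{1/4}$. Then
$k^2\le k^4/s^7=k^{9/4}\le mk^{1/4}=ms$.\qedhere
\end{itemize}
\end{proof}

We remark that a deeper recursion slightly enlarges the range in which the
time is $\tO(k^2)$. Suppose that, for some $a\in[1/2,1]$ and every
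$\kappa\ge1$, sketches of error $\tO(\Lambda/\kappa)$ and size
$\tO(\kappa^{2a})$ can be built in $\tO(m\kappa^a+\kappa^{2a})$ time. The
basic sketch gives $a=1$. Let $b=(1+a)/(2+a)$, so that $(1-b)(1+a)=b$.
Lemma~\ref{lem:sketch} with $h=\kappa^b$ and $q=\kappa^{2b-1}$ gives the same
statement for $b$. The iterates converge to $(\sqrt5-1)/2$; this is the
recurrence of \cite{Hop24}. Now use such a sketch, with $\kappa=s^{1/a}$, in
place of $\mathcal A_1$, and let $k=s^{2+1/a}$. Then $\mathcal A_2$, run at
resolution $k/s$, has size $\tO(k)$. The proof above then yields error
$\tO(\Lambda/k)$ in $\tO(mk^{a/(2a+1)}+k^2)$ time. After constantly many
iterations, this is $\tO(k^2)$ for all $k\ge m^{0.5802}$.

\section{Diameter estimation}\label{sec:diam}

In this section $G$ is connected, undirected and unweighted, and $\Delta$
denotes its diameter. The \emph{eccentricity} of a node is its largest
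distance from another node. The diameter and the radius are the largest and
the smallest eccentricity. We have:

\begin{corollary}\label{cor:diam}
For every constant $\delta\in(0,1)$, a constant-time distance oracle for
$G$, and estimates of the diameter, the radius and all eccentricities, can
be computed in the expected time $T(m,\delta)$ given by (\ref{eq:curve}).
With high probability, all of them have additive error at most $m^\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\Lambda=m$ and $k=c_1m^{1-\delta}L^5$, for
a large constant $c_1$. We may assume $k\le m$, since otherwise $m$ is bounded
by a constant. In $O(k^2)$ time, compute $e(x)=\max_{y\in S}D(x,y)$ for all
$x\in S$. Every node is within distance $r=m/k$ of its representative. Hence
$e(\rep(u))+2r$ is at least the eccentricity of $u$, and exceeds it by at most
$4r$ plus the error of $D$. This is at most $m^\delta$ if $c_1$ is large
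enough. Substituting $k$ in the time bound gives (\ref{eq:curve}).
\end{proof}

By the remark after Theorem~\ref{thm:main}, the bound $\tO(m^{2-2\delta})$ in
fact holds up to $\delta=0.4198$.

\subsection{Graphs of long diameter}\label{sec:long}

If an error of $\epsilon\Delta$ is acceptable, the decomposition can be
replaced by a hopset. The table on the net can then be filled quickly for
smaller nets as well.

\begin{fact}[\cite{Cohen00,EN19}]\label{fact:hop}
For all constants $\epsilon,\rho\in(0,1)$ there is $\beta=\log^{O(1)}n$ for
which one can compute, in $O(mn^\rho)$ expected time, a safe weighted graph
$G'\supseteq G$ on $V$ with the following property. With high probability,
any two nodes $u,v$ are joined in $G'$ by a path with at most $\beta$ edges
and weight at most $(1+\epsilon)\dist(u,v)$.
\end{fact}

\begin{theorem}\label{thm:long}
Let $\epsilon,\rho\in(0,1)$ be constants, and let $G$ be a connected
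unweighted undirected graph with $\Delta\ge\log^2n$. The diameter, the radius
and all eccentricities of $G$ can be approximated within a factor
$1+\epsilon$, with high probability, in $O(mn^\rho)+\tO((n/\Delta)^2)$
expected time. For $\Delta\ge\sqrt n$ this is $O(mn^\rho)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. One breadth-first search gives $\Delta_0$
with $\Delta/2\le\Delta_0\le\Delta$. Let
$\ell=\lceil\epsilon\Delta_0/\log n\rceil$ and $r=\epsilon\ell/\beta$. Then
$\ell\le\Delta$ and $\ell\log n\le2\epsilon\Delta$. By (\ref{eq:net}) there is
an $r$-net $S$ with at most $2n/r+1=\tO(n/\Delta)$ nodes. Define a graph $H$
on $S$ as follows. For every edge $xy$ of $G'$ with weight $\omega\le2\ell$,
join $\rep(x)$ and $\rep(y)$ with weight $\omega+2r$. Discard loops, and keep
only the lightest among parallel edges. The graph $H$ is safe, and its weights
are at most $4\ell$.

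For $u,v\in S$, split a shortest path of $G$ between them into at most
$\Delta/\ell+1$ segments of length at most $\ell$. Replace each segment by the
path of Fact~\ref{fact:hop}, whose edges have weight at most $2\ell$, and map
these paths to $H$. This shows that
\[
\dist_H(u,v)\le(1+\epsilon)\dist(u,v)+2r\beta(\Delta/\ell+1)
\le\dist(u,v)+5\epsilon\Delta .
\]
Apply Lemma~\ref{lem:complete} with $d=\dist_H$, $Z=\emptyset$, $\eta=0$ and
$R=4\ell$. In $\tO((n/\Delta)^2)$ time it approximates $\dist_H$ within
$O(\ell\log n)=O(\epsilon\Delta)$. As in Corollary~\ref{cor:diam}, we obtain
upper bounds on all eccentricities with error $O(\epsilon\Delta)$. Every
eccentricity is at least $\Delta/2$, so the theorem follows by rescaling
$\epsilon$.
\end{proof}

\subsection{Conditional optimality}

We assume SETH for randomized algorithms with bounded error. The first part of
the next theorem is due to Chechik et al.~\cite{CLRSTW14}. We include the short
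reduction because it also gives the second part.

\begin{fact}[\cite{RV13}]\label{fact:seth}
Under SETH, for no constant $\gamma>0$ can one distinguish diameter $2$ from
diameter $3$ in unweighted undirected graphs with $M$ edges in
$O(M^{2-\gamma})$ time.
\end{fact}

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1/2)$ and $\gamma>0$ be constants. Under SETH, on unweighted
undirected graphs with $m=O(n)$ and $\Delta=\Theta(n^\delta)$, no algorithm
running in $O(m^{2-2\delta-\gamma})$ time approximates the diameter (i) within
additive error $m^\delta$, or (ii) within a factor smaller than $5/4$.
\end{theorem}

\begin{proof}
Take a graph with $M$ edges and diameter $\Delta'\in\{2,3\}$, and let
$\ell=\lceil c_2M^{\delta/(1-\delta)}\rceil$ for a large constant $c_2$.
Replace each edge by a path of length $\ell$, and attach a new path of length
$\ell$ to each original node. Every node of the new graph is within distance
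$\ell$ of an original node, so its diameter is at most $(\Delta'+2)\ell$. The
ends of two attached paths attain this value. The diameter is therefore $4\ell$
or $5\ell$. The new graph has $\Theta(M\ell)$ nodes and $m=\Theta(M\ell)$
edges. Hence $M=\Theta(m^{1-\delta})$ and $\ell=\Theta(m^\delta)$, and
$m^\delta<\ell/2$ if $c_2$ is large enough. Either approximation would
determine $\Delta'$ in $O(M^{2-\gamma'})$ time for some $\gamma'>0$,
contradicting Fact~\ref{fact:seth}.
\end{proof}

Thus, under SETH, the exponent in Corollary~\ref{cor:diam} is optimal for every
$\delta\le5/12$. Likewise, for $\epsilon<1/4$, the term $(n/\Delta)^2$ in
Theorem~\ref{thm:long} cannot be reduced by a polynomial factor when
$\Delta=\Theta(n^\delta)$ with $0<\delta<1/2$.

\section{Conclusions}\label{sec:concl}

We showed that a decomposition which keeps the boundary nodes of its clusters,
supported by a few exact searches, approximates all distances of an undirected
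graph with no multiplicative loss. For sparse unweighted graphs and additive
error $n^\delta$ with $0<\delta\le5/12$, it settles the time complexity of the
diameter at $n^{2-2\delta\pm o(1)}$, assuming SETH.

The main open problem is whether this bound holds up to $\delta=1/2$. At that
endpoint it would give additive error $\sqrt n$ in almost-linear time, whereas
our algorithm takes $\tO(n^{9/8})$. It would also be interesting to achieve the
same accuracy in few MapReduce rounds with linear total space, and to evaluate
a one-level version of the decomposition on the benchmarks of \cite{CPPU15}.

\end{document}
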